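# One-Pass Learning with Target Risk: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahdavi and Jin showed that, for smooth losses and a strongly convex risk, a learner given a feasible target risk $\epsilon$ can reach risk $O(\epsilon)$ in one pass over about $\log(1/\epsilon)$ examples. We determine how far one-pass learners can improve this rate for general smooth convex losses. In dimension $d\ge 6$ and with condition number $\kappa$ above an absolute constant, a learner that keeps $M$ bits between examples needs

$$\Omega\Big(\kappa\min\Big\{\log\tfrac1\epsilon,\ \sqrt{d\log(1/\epsilon)/\log M}\Big\}\Big)$$

examples, whatever it computes from each of them. We give an algorithm that attains the square root. In fixed dimension, with fixed $\kappa$ and polylogarithmic memory, the sample complexity is therefore $\Theta\big(\sqrt{\log(1/\epsilon)/\log\log(1/\epsilon)}\big)$. Geometric convergence becomes optimal once $d\ge\log(1/\epsilon)\log M$.

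## 1 Introduction

In passive learning with target risk, the learner receives i.i.d. examples and a number $\epsilon$ that is at least the optimal risk. It must return a hypothesis of risk $O(\epsilon)$. Mahdavi and Jin [1] solved this problem for smooth losses and a strongly convex risk with $O(d\kappa^4\log\frac1\epsilon\log\log\frac1\epsilon)$ examples. Later work reduced the bound to $O(\kappa\log\frac1\epsilon)$, covered general convex losses, and removed the need to know the target [2, 3].

All these methods converge geometrically, and all discard each example after using it. The lower bound of [3] for arbitrary learners gives only $\Omega(\kappa)$ examples for this task. Lower bounds for gradient oracles do not close the gap, because a learner holding an example can extract much more than one gradient. It can compute proximal points, higher derivatives, or a model of the whole loss.

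We allow all such operations and restrict only the number $M$ of bits carried from one example to the next. The resulting optimal rate is faster than geometric. For fixed $d$ and $\kappa$, the smallest target reachable with $n$ examples is $M^{-\Theta(n^2)}$.

Both bounds come from one geometric fact. The target turns each example into a convex set that is likely to contain the optimum. Such a set can be hard to summarize near the optimum at one scale only by becoming flatter at all finer scales. Our algorithm exploits this flattening, and our hard distribution makes it as slow as possible.

### 1.1 More Related Work

**Learning with small optimal risk.** Geometric convergence of stochastic gradient descent (SGD) down to a noise floor appears in [4, 5]. Empirical risk minimization under our assumptions is studied in [6]. The recent work [7] compares gradient oracles with and without sample reuse under interpolation. We know of no earlier one-pass, small-memory method that beats the geometric rate on the class considered here.

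**Memory and precision.** For nearly noiseless Gaussian regression, Sharan, Sidford and Valiant [8] proved that learners with $d^2/4$ bits need $\Omega(d\log\log\frac1\epsilon)$ examples in a range of $\epsilon$. A recent preprint [9] obtains $\Omega(d\log\frac1\epsilon)$ for $O(d^2)$ bits. These bounds cannot extend past about $d^2\log\frac1\epsilon$ bits, which suffice to store a linear system. Ours applies to every larger memory and in fixed dimension, but uses richer losses.

**Rounds and convex geometry.** Our lower bound uses pointer chasing [10]. Recursive convex constructions were used for planar linear programming in [11, 12], with no conditioning requirement, and chains of coordinates were split among machines in [13]. Here the losses must share a zero and have a well-conditioned sum, which changes both the construction and the rate. Conditioning to make the players' inputs independent follows [14]. Our summaries are in the spirit of economic cap coverings [15], and the analysis of random projections is standard [16].

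**Outline.** Section 2 defines the model and Section 3 states the lower bound. Section 4 gives the algorithm and the resulting sample complexity. Section 5 proves the theorems, Section 6 concludes, and the appendices prove the lemmas.

## 2 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal H=R\mathbb B$. Each loss $\ell(\cdot,z):\mathbb R^d\to[0,\infty)$ is convex and $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz. Such losses satisfy the self-bounding inequality $\|\nabla\ell\|^2\le2\beta\ell$.

The risk $\mathcal L(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)$ is $\alpha$-strongly convex on $\mathcal H$. Its minimizer $w_*$ over $\mathcal H$ satisfies $\mathcal L(w_*)\le\epsilon$. The learner knows $\ell,\alpha,\beta,R$ and $\epsilon$. We write

$$\kappa=\beta/\alpha,\qquad B=\ln(\alpha R^2/\epsilon),$$

and assume $B\ge2$.

**Definition (One-pass learner).** A one-pass learner with $M$ bits has a state in $\{0,1\}^M$. Each new state is an arbitrary function of the old state, the current example, the time, and a random seed. The output $\hat w\in\mathcal H$ is a function of the last state and the seed. The learner *succeeds* if $\Pr[\mathcal L(\hat w)\le2\epsilon]\ge2/3$ for every $\mathcal D$ as above.

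Let $n^*$ be the least number of examples that allows success, in the worst case over losses.

We write $\Pi_K$ for projection onto a closed convex set $K$. We use John's theorem [17]: every convex body $G\subset\mathbb R^d$ satisfies $o+E\subset G\subset o+dE$ for some point $o$ and some ellipsoid $E$ centered at the origin.

## 3 The Curse of a Single Pass

Our first result limits every method that discards its examples.

**Theorem 1 (Lower Bound).** *There is an absolute constant $c_1>0$ such that, for $d\ge6$, $\kappa\ge10^5$ and $M\ge B$,*

$$n^*\ \ge\ c_1\,\kappa\,\min\Big\{B,\ 1+\sqrt{dB/\ln M}\Big\}.$$

*This holds even for distributions with at most four atoms and zero optimal risk.*

Since the optimal risk is zero, knowing it exactly does not help. Replacing $2\epsilon$ by another constant multiple of $\epsilon$ only shifts $B$ by a constant. The proof also permits unlimited memory, provided that at most $M$ adaptively chosen bits are extracted from each example. It therefore covers every stochastic oracle with $M$-bit answers.

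Here is an informal reason for the square root. To hide one digit of $w_*$ from an $M$-bit summary, the boundary of a convex set needs more than $M$ plausible pieces. These pieces divide the available normal directions among themselves. After $k$ digits, the normals of a typical piece fill an $M^{-k}$ fraction of the volume, so the piece is flat to within an angle of about $M^{-k/d}$. The next digit must be written at a scale smaller by this factor. Thus $k$ digits use scales down to $M^{-\Theta(k^2/d)}$, and only about $\sqrt{dB/\ln M}$ digits fit above the target accuracy.

## 4 Algorithm and Main Result

We now show that a learner can exploit this flattening for every distribution.

### 4.1 Description of Algorithm

The algorithm replaces a sublevel set of each loss by a small inscribed polytope. For a nonempty compact convex set $K$ and a parameter $\delta\in(0,1]$, define the body of approximate normals

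$$G_\eta(K,w)=\{g\in\mathbb B:\ \langle g,u-w\rangle\le\eta\ \text{ for all }u\in K\}+\delta\mathbb B .$$

It increases with $\eta\ge 0$ and lies between $\delta\mathbb B$ and $2\mathbb B$. The next lemma, proved in Appendix A, gives one polytope that is accurate at every point where this body keeps enough of its volume.

**Lemma 1.** *Let $d\ge2$, $c\in\mathbb R^d$, $q\ge1$, $r>0$ and $\delta r\le\eta\le r$. There is a set $V(K,c,r,\eta)\subset K$ of at most $32dq^2$ points with the following property. If $w\in K$, $\|w-c\|\le r$, and*

$$\operatorname{vol}G_{(2d+2)r}(K,w)\le q\operatorname{vol}G_\eta(K,w),$$

*then $w$ is within distance $48d^5\eta$ of the convex hull of $V(K,c,r,\eta)$.*

The parameters of the algorithm are

$$\Lambda=(10d\kappa)^5,\quad b=\lceil64\kappa\ln\Lambda\rceil,\quad q=M^{1/4},\quad T=\Big\lceil12+2002\sqrt{bdB/\ln q}\Big\rceil,$$

$$h=\Big\lceil\frac{\sqrt{B\ln q/(bd)}}{\ln\Lambda}\Big\rceil,\quad\delta=\Lambda^{-h},\quad\tau=40bT\epsilon,\quad s_j=4\Lambda^j\sqrt{\tau/\alpha}.$$

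Let $j_0$ be the least $j\ge1$ with $s_j\ge2R$. The target enters through the sets

$$K_z=\{w\in\mathcal H:\ell(w,z)\le\tau\},$$

where an empty set is replaced by $\mathcal H$. The *summary* of $z$ around $c$ consists of $\Pi_{K_z}c$ and the sets $V(K_z,c,s_j,s_i)$ for all $1\le j\le j_0$ and $\max\{0,j-h\}\le i\le j$.

> **Algorithm 1: One-Pass Learning with Target Risk**
>
> 1. Set $c=0$.
> 2. Repeat for $T$ stages:
>    - Read $b$ examples and keep their summaries around $c$. Let $P_1,\dots,P_b$ be the convex hulls of the summaries.
>    - Put $F(w)=2s_0+\max_t\operatorname{dist}(w,P_t)$. Let $c'$ minimize $F$ over $\{w\in\mathcal H:\|w-c\|\le\Lambda F(c)\}$.
>    - Read $b$ more examples. Starting at $c'$, project onto their sets $K_z$ in turn, and call the result $c$.
> 3. From $c$, run projected SGD with step $1/(200\beta)$ for $t_0=\lceil400\kappa\ln(100\alpha s_1^2/\epsilon)\rceil$ steps, and then for $\lceil200\kappa\rceil$ more. Return iterate $t$, for a uniformly random $t_0\le t<t_0+\lceil200\kappa\rceil$.

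Every stored point is rounded to a fixed $\zeta$-net of $\mathcal H$, where $\zeta=\sqrt{\epsilon/\beta}/(100n)$ and $n$ is the total number of examples. When a choice is needed, we take the first valid rounded summary and the minimizer of least norm.

### 4.2 Main Result on Sample Complexity

**Theorem 2 (Upper Bound).** *There is an absolute constant $C$ such that, for $d\ge2$ and $M\ge(d\kappa B)^C$, Algorithm 1 uses at most $M$ bits and succeeds with*

$$n=O\Big(b+b^{3/2}\sqrt{dB/\ln M}\Big),\qquad b=O(\kappa\ln(d\kappa)).$$

*Under the same conditions, $n^*=O(\kappa B)$.*

The last assertion is the known rate of SGD, which we verify in our model. Combining the two theorems gives the following.

**Corollary 3 (Sample Complexity).** *Let $d\ge6$, $\kappa\ge10^5$ and $M\ge(d\kappa B)^C$.*

1. *For fixed $d$ and $\kappa$, $\;n^*=\Theta\big(1+\sqrt{B/\ln M}\big)$.*
2. *For fixed $\kappa$, $\;n^*$ equals $\min\{B,\,1+\sqrt{dB/\ln M}\}$ up to a factor $O(\ln^{3/2}d)$.*
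3. *If $d\ge B\ln M$, then $n^*=\Theta(\kappa B)$, with absolute constants.*

**Remark 4.** These are bounds on examples and memory; we make no claim about running time. They concern general convex losses, as in [2, 3]. The main theorem of [1] treats losses of the form $\ell(\langle w,x\rangle,y)$. Theorem 2 covers that subclass, but Theorem 1 is not claimed for it: its sublevel sets are slabs, which are cheap to store.

## 5 Analysis

We first prove the lower bound from a communication lemma and an embedding lemma. We then derive the upper bound from a statement about a single stage.

### 5.1 Proof of Theorem 1

Fix a depth $D$, an alphabet $\mathcal A$ of size $N=(2M)^{16}$, and a public symbol $a_0\in\mathcal A$. Draw secret digits $a_1,\dots,a_D$ independently and uniformly from $\mathcal A$.

There are three players $j\in\{0,1,2\}$. Player $j$ holds a table $\pi^j_k:\mathcal A\to\mathcal A$ for every $1\le k\le D$ with $k\not\equiv j\pmod3$. Each table has the *planted entry* $\pi^j_k(a_{k-1})=a_k$. All other entries are independent and uniform.

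Every pointer is thus held by two players, a redundancy that will give strong convexity. Appendix B shows that the last digit is still hard to find.

**Lemma 2.** *Let $3n'<D\le M$. Suppose the players broadcast $n'$ messages of $M$ bits in a fixed speaking order, each a function of the sender's tables and the earlier messages. Then no function of the messages equals $a_D$ with probability greater than $0.1$.*

Appendix C turns the tables into losses.

**Lemma 3.** *There is an absolute $c_0\in(0,1)$ with the following property. Let $d\ge6$ and $1\le D\le c_0\min\{B,\sqrt{dB/\ln M}\}$. One can assign a point $w_*\in\mathcal H$ to each digit sequence, and a nonnegative convex $800$-smooth function $\ell_j$ to each collection of tables of player $j$, so that:*

- *the points of distinct sequences are more than $4Re^{-B/2}$ apart;*
- *when the tables carry the planted entries, every $\ell_j$ vanishes at $w_*$, and $\ell_0+\ell_1+\ell_2$ is $\frac1{32}$-strongly convex on $\mathbb R^d$.*

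Take $D=\lfloor c_0\min\{B,\sqrt{dB/\ln M}\}\rfloor$, and suppose first that $D\ge1$. Put $p=25600/\kappa$, so that $3p\le1$. For each $j$, with probability $p$ the example consists of $j$ and the tables of player $j$, and has loss $\beta\ell_j/800$. Otherwise the example is blank and has loss zero.

The risk $\mathcal L=32\alpha\sum_j\ell_j$ is $\alpha$-strongly convex and vanishes at $w_*$. An output of risk at most $2\epsilon$ lies within $2Re^{-B/2}$ of $w_*$, so it determines $a_D$.

Suppose $n\le D/(90p)$. By Markov's inequality, with probability at least $0.9$ fewer than $D/3$ examples are nonblank. Condition on the seed and on the sequence of example types, both of which are independent of the digits and tables. The players can simulate the learner by broadcasting its state after each nonblank example. Anyone can simulate the blank steps.

By Lemma 2, the probability of reaching risk $2\epsilon$, averaged over the instance, is at most $0.2$. The learner therefore fails on some fixed instance, and $n^*=\Omega(\kappa D)$.

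It remains to show that $n^*\ge\kappa/6$, which also covers $D=0$. For a random sign $\xi$, let the loss be $\frac\beta2\|w-\xi Re_1\|^2$ with probability $1/\kappa$, and zero otherwise. As $B\ge2$, an output of risk at most $2\epsilon$ determines $\xi$. This happens with probability at most $1/2+n/\kappa$. The two bounds give the theorem. ∎

### 5.2 Proof of Theorem 2

For the analysis, replace $\tau$ in the definition of $K_z$ by $\max\{\tau,\ell(w_*,z)\}$, so that $w_*\in K_z$ always. By Markov's inequality, this changes the run with probability at most $2bT\epsilon/\tau=0.05$.

Define the nondecreasing potential

$$\Phi(j)=\mathbb E_z\ln\operatorname{vol}G_{s_j}(K_z,w_*),$$

whose total increase is at most $d\ln(2/\delta)\le2dh\ln\Lambda$. Put $\phi=\ln q/(250b)$. Call an integer $i\in[\max\{0,j-h\},j]$ *admissible for $j$* if $i=j$ or $\Phi(j+1)-\Phi(i)\le\phi$.

**Theorem 5.** *Suppose a stage starts with $\|c-w_*\|\le s_j$, where $1\le j\le j_0$, and let $i$ be admissible for $j$. Then the stage always ends within $s_{j+2}$ of $w_*$. With probability at least $0.99$, it ends within $s_{\max\{i-5,1\}}$.*

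We prove Theorem 5 in Section 5.3, and first deduce Theorem 2 from it.

*Counting levels.* Starting from $j_0$, let $i_k$ be the least integer admissible for $j_k$, and put $j_{k+1}=\max\{i_k-5,1\}$. Stop at the first index $k_*$ with $j_{k_*}=1$. For each step except the last, either $i_k=j_k-h$, or $i_k-1$ violates the potential condition. Hence

$$j_k-j_{k+1}\ge h\qquad\text{or}\qquad\Phi(j_k+1)-\Phi(j_{k+1}+1)>\phi .$$

Both differences telescope, and $j_0-1\le B/\ln\Lambda$. Therefore

$$k_*\le\min\Big\{\frac B{\ln\Lambda},\ 1+\frac B{h\ln\Lambda}+\frac{500\,bdh\ln\Lambda}{\ln q}\Big\}.$$

Let $x=\sqrt{B\ln q/(bd)}$. If $x<\ln\Lambda$, use the first bound. Otherwise $x\le h\ln\Lambda\le2x$, and we use the second. In both cases $k_*\le1+1001\sqrt{bdB/\ln q}$, so $T\ge2k_*+10$.

*Moving through the levels.* Let $k$ be the largest index with $\|c-w_*\|\le s_{j_k}$, and put $Y=k_*-k$. By Theorem 5, a stage raises $Y$ by at most $2$. With conditional probability at least $0.99$, it brings $Y$ to at most $\max\{Y-1,0\}$. Thus $Z=2^Y-1$ satisfies

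$$\mathbb E[Z_{\rm new}\mid\text{past}]\le0.54Z+0.03.$$

After $T$ stages, $\mathbb EZ\le0.54^T2^{k_*}+0.03/0.46\le0.07$. So the actual run enters Step 3 with $\|c-w_*\|\le s_1$ with probability at least $0.88$.

*The last step.* Condition on such a start, and first ignore rounding. Put $\lambda=1/(200\beta)$, $\Delta_t=\mathbb E\|w_t-w_*\|^2$ and $e_t=\mathbb E\mathcal L(w_t)-\mathcal L(w_*)$. Convexity and self-bounding give

$$\Delta_{t+1}\le\Delta_t-2\lambda e_t+2\lambda^2\beta(e_t+\epsilon)\le\Delta_t-\lambda e_t+\lambda\epsilon/100 .$$

Since $e_t\ge\alpha\Delta_t/2$, we get $\alpha\Delta_{t_0}\le e^{-t_0/(400\kappa)}\alpha s_1^2+\epsilon/50\le0.03\epsilon$. Summing the displayed inequality over the next $\lceil200\kappa\rceil$ steps bounds the expected excess risk of the output by $0.04\epsilon$. Its risk is therefore at most $1.5\epsilon$ with probability at least $0.92$.

Projected gradient steps of this size are nonexpansive, so rounding moves the output by at most $n\zeta$. As $\sqrt{\mathcal L}$ is $\sqrt{\beta/2}$-Lipschitz, the risk stays below $2\epsilon$. The overall success probability is at least $0.8$.

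Running Step 3 alone from the origin, with $R$ in place of $s_1$, proves $n^*=O(\kappa B)$.

*Resources.* Algorithm 1 uses $2bT+O(\kappa\ln(\Lambda bT))=O(bT)$ examples. It stores $O(bj_0^2dq^2)$ points of $O(d(B+\ln(\kappa n)))$ bits each. The total is $\sqrt M\,(d\kappa B)^{O(1)}$, which is at most $M$ when $C$ is large enough. ∎

### 5.3 Proof of Theorem 5

We need two facts about the sets $K_z$, proved in Appendix D.

**Lemma 4.** *Let $K_1,\dots,K_b$ be independent copies of $K_z$.*

*(a) If $x_0\in\mathbb R^d$ is fixed and $x_t=\Pi_{K_t}x_{t-1}$, then $\mathbb E\|x_b-w_*\|^2\le\Lambda^{-16}\|x_0-w_*\|^2+s_0^2$.*

*(b) With probability at least $0.996$, all $w\in\mathbb R^d$ satisfy $\|w-w_*\|\le\Lambda\big(s_0+\max_t\operatorname{dist}(w,K_t)\big)$.*

Each summary contains the rounded projection of $c$, so $F(c)\le3s_0+s_j\le2s_j$. Hence $\|c'-w_*\|\le3\Lambda s_j$. Projections do not increase the distance to $w_*$, and their rounding errors total at most $s_0$. This proves the first claim.

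We next show that $\|c'-w_*\|\le s_{i+2}$ with probability at least $0.992$. For $i=j$ this was just proved. Otherwise, Markov's inequality and a union bound show that, except with probability $b\phi/\ln q=0.004$, all $b$ summarized sets satisfy

$$\operatorname{vol}G_{s_{j+1}}(K_t,w_*)\le q\operatorname{vol}G_{s_i}(K_t,w_*).$$

Since $(2d+2)s_j\le s_{j+1}$, Lemma 1 then gives

$$F(w_*)\le3s_0+48d^5s_i\le\Lambda s_i .$$

Every point of $P_t$ is within $\zeta\le s_0$ of $K_t$. So, on the event of Lemma 4(b), $\|w-w_*\|\le\Lambda F(w)$ for all $w$. Taking $w=c$ shows that $w_*$ is feasible in the minimization defining $c'$. Taking $w=c'$ gives

$$\|c'-w_*\|\le\Lambda F(c')\le\Lambda F(w_*)\le s_{i+2}.$$

Finally, put $l=\max\{i-5,1\}$. By Lemma 4(a), the unrounded projections end at mean squared distance at most $2s_{l-1}^2$ from $w_*$. This distance exceeds $s_l/2$ with probability at most $8/\Lambda^2<0.002$. Rounding adds at most $s_0\le s_l/2$. ∎

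## 6 Conclusions

For general smooth convex losses, the logarithmic sample complexity of learning with target risk is optimal among one-pass learners when $d\ge\log(1/\epsilon)\log M$. In fixed dimension it can be lowered to $\sqrt{\log(1/\epsilon)/\log M}$, and no further.

Three questions remain. For growing $\kappa$ and $d<B\ln M$, our bounds can differ by a factor $\sqrt\kappa\,\ln^{3/2}(d\kappa)$. The lower bound does not cover $2\le d\le5$. We also do not know whether the summaries of Lemma 1 can be computed efficiently from gradients.

## Appendix A. Proof of Lemma 1

Let $W$ be the set of points satisfying the conditions of the lemma. Write $G_w=G_\eta(K,w)$ and $G=G_{(2d+1)r}(K,c)$. For $w\in W$ we have $G_w\subset G\subset G_{(2d+2)r}(K,w)$, so $\operatorname{vol}G_w\ge\operatorname{vol}G/q$. Also,

$$\langle g,w'-w\rangle\le\eta+2\delta r\le3\eta\qquad(w,w'\in W,\ g\in G_w).\tag{1}$$

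Let $o+E$ and $o_w+E_w$ be John ellipsoids of $G$ and $G_w$. A superscript $\circ$ denotes the polar body.

*First covering.* Put $G_w^-=(1-\frac1d)G_w+\frac1d o_w$. Then $G_w^-+\frac1dE_w\subset G_w$ and $\operatorname{vol}G_w^-\ge\operatorname{vol}G/(4q)$. A maximal pairwise disjoint family $G_{w_1}^-,G_{w_2}^-,\dots$ therefore has at most $4q$ members.

For any $w\in W$, there are $i$ and $g\in G_w^-\cap G_{w_i}^-$. For $e\in E_{w_i}$, apply (1) to $g\in G_w$ and to $g+e/d\in G_{w_i}$. Adding the two inequalities gives $\langle e,w-w_i\rangle\le6d\eta$. Thus

$$W\subset\bigcup_i\big(w_i+6d\eta E_{w_i}^\circ\big).$$

*Second covering.* Fix $i$. For $x\in E$, the set $(1-\frac1d)G_{w_i}+\frac1d(o+x)$ lies in $G$ and has volume at least $\operatorname{vol}G/(4q)$. If the sets for $x$ and $x'$ meet, then $x-x'\in(d-1)(G_{w_i}-G_{w_i})\subset2d^2E_{w_i}$. A maximal disjoint family now shows that $4q$ translates of $2d^2E_{w_i}$ cover $E$.

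Covering numbers of centered ellipsoids are unchanged by taking polars and exchanging their roles, because a matrix and its transpose have the same singular values. Hence $4q$ translates of $2d^2E^\circ$ cover $E_{w_i}^\circ$. It follows that $16q^2$ translates of $12d^3\eta E^\circ$ cover $W$.

*The polytope.* Choose a point $v\in W$ in each translate that meets $W$. Then $W$ is covered by the sets $v+X$, where

$$X=24d^3\eta E^\circ\cap2r\mathbb B .$$

Since $0\in G$, we have $G\subset2dE$. So $|\langle g,x\rangle|\le48d^4\eta$ for all $g\in G$ and $x\in X$.

Choose $x_1,\dots,x_d\in X$ maximizing the absolute determinant. By Cramer's rule, $X\subset\operatorname{conv}\{\pm dx_l\}$. Let $V$ consist of the projections $\Pi_Ky$ of all the points $y=v\pm dx_l$. Then $|V|\le32dq^2$, and it suffices to show that $\|y-\Pi_Ky\|\le48d^5\eta$.

If $y\notin K$, let $g$ be the unit vector along $y-\Pi_Ky$. For all $u\in K$,

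$$\langle g,u-c\rangle\le\|\Pi_Ky-c\|\le\|y-v\|+\|v-c\|\le(2d+1)r .$$

Hence $g\in G$. Since $v\in K$, we conclude that $\|y-\Pi_Ky\|\le\langle g,y-v\rangle\le48d^5\eta$. ∎

## Appendix B. Proof of Lemma 2

For $\mathbf k=(k_0,k_1,k_2)\in\{0,\dots,D\}^3$, define a *hybrid* distribution as follows. The digits $a=(a_1,\dots,a_D)$ are uniform. Player $j$ has *level* $k_j$, meaning that its tables of index at most $k_j$ carry their planted entries. All other entries are independent and uniform. The true distribution has all levels equal to $D$.

Let $P^t_{\mathbf k}$ be the joint law of $a$ and the first $t$ messages. Put $\eta=(n'M)^{1/2}(2/N)^{1/4}$.

*Planting one entry.* Fix $t<n'$, a player $j$, and $3t+4\le k\le D$. Let $H_k$ be the hybrid in which player $j$ has level $k$ and the others have level $3t$. We claim that

$$\operatorname{TV}\big(P^{t+1}_{H_k},P^{t+1}_{H_{k-1}}\big)\le\eta .\tag{2}$$

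If $k\equiv j\pmod 3$, the hybrids coincide. Otherwise let $\pi=\pi_k^j$, and let $Y$ denote all the other tables of all players. The triple $(a_{<k},Y,\pi)$ has the same law in both hybrids, with $\pi$ uniform and independent of $(a_{<k},Y)$. In $H_k$ we have $a_k=\pi(a_{k-1})$, while in $H_{k-1}$ the digit $a_k$ is fresh. Later digits are fresh in both.

Let $I_y(x)$ be the mutual information, given $Y=y$, between $\pi(x)$ and the first $t+1$ messages. The entries of $\pi$ are independent, so $\sum_xI_y(x)\le n'M$. Conditioning on $(a_{<k},Y)$ bounds the relative entropy between the two laws in (2) by

$$\mathbb E\,I_Y(a_{k-1})\le n'M\;\mathbb E\max_x\Pr[a_{k-1}=x\mid Y].$$

If $k-1\equiv j$, then $a_{k-1}$ is uniform given $Y$. If $k-2\equiv j$, then $a_{k-2}$ is uniform given $Y$, and $a_{k-1}$ is its image under the uniformly random table $\pi^j_{k-1}$. In both cases $\mathbb E\sum_x\Pr[a_{k-1}=x\mid Y]^2\le2/N$. The relative entropy is thus at most $n'M\sqrt{2/N}$, and Pinsker's inequality gives (2).

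*Accumulating the errors.* Let $\mu_t$ be the pointwise minimum of $P^t_{\mathbf k}$ over all hybrids whose three levels are at least $3t$. Its total mass $|\mu_t|$ equals $1$ for $t=0$.

Let player $j$ send message $t+1$. Given $a$, the players' inputs are independent in every hybrid, and a transcript restricts them to a product set. So the conditional law of the next message, given $a$ and the earlier messages, depends on the hybrid only through $k_j$. Call this law $Q_{k_j}$. Then $\mu_{t+1}\ge\mu_t\min_{k\ge3t+3}Q_k$ on the support of $\mu_t$, which gives

$$|\mu_t|-|\mu_{t+1}|\le\sum_{k=3t+4}^D\int\operatorname{TV}(Q_k,Q_{k-1})\,d\mu_t .$$

We have $\mu_t\le P^t_{H_k}$, and the average distance between conditional laws is at most twice the distance between the joint laws. By (2), each integral is at most $2\eta$. Hence $1-|\mu_{n'}|\le2n'D\eta$.

The true law of the digits and messages is therefore within $2n'D\eta$ of their law when all levels equal $3n'$. In that hybrid, $a_D$ is independent of the messages. Any guess is thus correct with probability at most

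$$1/N+2M^3(2/N)^{1/4}<0.1 .\qquad∎$$

## Appendix C. Proof of Lemma 3

In this appendix the secret digits are written $a_k^*$. Put

$$m=\min\{\lceil\log_2N\rceil,\lfloor d/3\rfloor-1\},\quad J=3\Big\lfloor\frac d{3m+3}\Big\rfloor,\quad\gamma=N^{-1/m},\quad\sigma=\frac{\gamma^2}{6400}.$$

By a volume argument, we may identify $\mathcal A$ with a $\gamma$-separated subset of the unit ball of $\mathbb R^m$.

Split $w$ into $J$ blocks $w^{(i)}\in\mathbb R^{m+1}$, indexed by $i\in\mathbb Z_J$. On any remaining coordinates, set $w_*=0$ and add half the squared norm to each $\ell_j$. We ignore those coordinates from now on.

### C.1 Encoding the digits

Set

$$\theta_k=\sigma^{\lceil k/J\rceil},\qquad r_1=R/4,\qquad r_{k+1}=\sigma\theta_kr_k .$$

Block $i$ stores the digits with indices in $I_i=\{1\le k\le D:k\equiv i\pmod J\}$. For a string $a\in\mathcal A^{I_i}$, with all sums taken over $I_i$, define

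$$y(a)=\sum_kr_ka_k,\qquad p(a)=\sum_k\theta_ka_k,\qquad t(a)=\sum_kr_k\Big(\sum_{l<k}\theta_l\langle a_l,a_k\rangle+\frac{\theta_k}2\|a_k\|^2\Big).$$

These play the roles of position, slope and height on a convex graph. Put $x(a)=(y(a),t(a))$ and $\nu(a)=\frac1{64}(p(a),-1)$, so that $\|\nu(a)\|\le\frac1{32}$. Define $w_*^{(i)}=x(a^*|_{I_i})$. Then $\|w_*\|\le2\sum_kr_k\le R$.

If $a,a'\in\mathcal A^{I_i}$ first differ at index $k$, then

$$\tfrac12\gamma r_k\le\|x(a')-x(a)\|\le3r_k,\qquad\langle\nu(a),x(a')-x(a)\rangle\le-25r_{k+1}.\tag{3}$$

The norm bounds follow by summing geometric series. For the last bound, expand

$$t(a')-t(a)-\langle p(a),y(a')-y(a)\rangle$$

in the products $\theta_lr_{l'}$. The coefficient vanishes if $l<k$ or $l'<k$. For $l=l'=k$ it equals $\frac12\|a_k'-a_k\|^2\ge\gamma^2/2$. The other coefficients have absolute value at most $4$, and their products $\theta_lr_{l'}$ sum to at most $((1-\sigma)^{-2}-1)\theta_kr_k\le3\sigma\theta_kr_k$. The expression is therefore at least $\gamma^2\theta_kr_k/4=1600\,r_{k+1}$, proving (3).

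Distinct digit sequences give points at distance at least $\gamma r_D/2$. We have $\ln(1/\sigma)=O(\ln M/m)$, $1/m=O(1/\ln M+1/d)$ and $mJ\ge d/4$. Consequently,

$$\ln\frac{8R}{\gamma r_D}\le\Big(3D+\frac{D^2}J\Big)\ln\frac1\sigma=O\Big(D+\frac{D^2\ln M}d\Big).$$

For small enough $c_0$ this is less than $B/2$, which proves the separation claim.

### C.2 The losses

Fix a player $j$. Call block $i$ *known* if $i\not\equiv j\pmod3$; this is well defined because $3\mid J$. For a known block $i$ and $a\in\mathcal A^{I_{i-1}}$, define $a^+\in\mathcal A^{I_i}$ by $a_k^+=\pi_k^j(a_{k-1})$, using the public symbol when $k=1$. Put

$$U_{i,a}(w)=w^{(i)}-x(a^+),\qquad S_{i,a}(w)=\langle\nu(a),w^{(i-1)}-x(a)\rangle .$$

If $a$ is the secret string, both maps vanish at $w_*$. If $a$ first differs from it at $k$, then $a^+$ agrees with the secret digits before index $k+1$. In that case (3) gives $\|U_{i,a}(w_*)\|\le3r_{k+1}$ and $S_{i,a}(w_*)\le-25r_{k+1}$.

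Let $\omega_{ii'}=2^{-\operatorname{dist}(i,i')}$, with cyclic distance on $\mathbb Z_J$, and define

$$\|v\|_i^2=\sum_{i'}\omega_{ii'}^2\|v^{(i')}\|^2,\qquad|v|_i=\max_{i'}\omega_{ii'}\|v^{(i')}\|.$$

Then $|v|_i\le\|v\|_i$ and $\sum_i\|v\|_i^2\le2\|v\|^2$.

For a known block $i$, a *piece* is a pair of affine maps

$$U=(U_{i,a},\ \omega_{ii'}U_{i',a'}),\qquad S=S_{i,a}+\omega_{ii'}S_{i',a'},$$

where $i'$ is any known block and $a,a'$ are any strings. Write $\dot U$ and $\dot S$ for their linear parts. Neighboring weights differ by at most a factor $2$, so every piece satisfies

$$2\|U(w_*)\|+S(w_*)\le0,\qquad\|v^{(i)}\|\le\|\dot Uv\|\le\sqrt2\,|v|_i,\qquad|\dot Sv|\le\tfrac18|v|_i .\tag{4}$$

Define

$$f_{j,i}=\max_{\text{pieces}}\tfrac12\big(\|U\|+S\big)_+^2,\qquad\ell_{j,i}(w)=\min_u\big\{f_{j,i}(u)+200\|w-u\|_i^2\big\},\qquad\ell_j=\sum_{i\text{ known}}\ell_{j,i}.$$

These functions depend only on the tables of player $j$. They are convex and nonnegative, and they vanish at $w_*$ by (4). The Moreau envelope $\ell_{j,i}$ is $400$-smooth in the norm $\|\cdot\|_i$, so $\ell_j$ is $800$-smooth.

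### C.3 Strong convexity

Fix $w\ne w_*$ and any block $i$. Let $\mu=|w-w_*|_i>0$, with the maximum attained at block $i'$. Some player $j$ knows both $i$ and $i'$. Let $u$ be the minimizer in the definition of $\ell_{j,i}(w)$.

By (4), $f_{j,i}(w)\le2\mu^2$. Hence $\|u-w\|_i\le\mu/10$ and $|u-w_*|_i\le1.1\mu$. The piece formed from $i'$ and the secret strings satisfies

$$\|U(u)\|+S(u)\ge0.9\mu-1.1\mu/8\ge\mu/2 .$$

So every piece attaining the maximum at $u$ has $\|U(u)\|+S(u)\ge\mu/2$. By (4), such a piece also has $S(u)\le1.1\mu/8$ and $2\|U(u)\|+S(u)\le3.5\mu$. Thus $0<\|U(u)\|\le3\mu$.

On a small ball around $u$, only these pieces can attain the maximum, and each has $U\ne0$ and $\|U\|+S\ge\|U\|/8$. With $e=U/\|U\|$, the second derivative of $\frac12(\|U\|+S)^2$ in direction $v$ is

$$\big(\langle e,\dot Uv\rangle+\dot Sv\big)^2+\frac{\|U\|+S}{\|U\|}\Big(\|\dot Uv\|^2-\langle e,\dot Uv\rangle^2\Big)\ \ge\ \tfrac18\|\dot Uv\|^2-(\dot Sv)^2 .$$

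By (4), this is at least $Q(v):=\frac18\|v^{(i)}\|^2-\frac1{64}\|v\|_i^2$. Therefore $f_{j,i}-Q/2$ is convex on that ball.

Take $w_1,w_2$ near $w$, with minimizers $u_1,u_2$, and put $v=w_1-w_2$ and $v'=u_1-u_2$. Proximal maps are nonexpansive, so $u_1,u_2$ are near $u$ and $\|v'\|_i\le\|v\|_i$. The gradient of the envelope is a subgradient of $f_{j,i}$ at the minimizer. Splitting $v=v'+(v-v')$, we obtain

$$\langle\nabla\ell_{j,i}(w_1)-\nabla\ell_{j,i}(w_2),v\rangle\ge Q(v')+400\|v-v'\|_i^2\ge\tfrac1{16}\|v^{(i)}\|^2-\tfrac1{64}\|v\|_i^2 .$$

Sum over $i$, using the player chosen for each $i$. The right sides total at least $\frac1{32}\|v\|^2$, and all omitted terms are nonnegative by convexity. So the gradient of $\ell_0+\ell_1+\ell_2$ is $\frac1{32}$-strongly monotone near every $w\ne w_*$. Subdivision extends this to every segment avoiding $w_*$, and continuity extends it to all segments. ∎

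## Appendix D. Proof of Lemma 4

(a) Smoothness and self-bounding give $\ell(w,z)\le2\ell(u,z)+\beta\|w-u\|^2$. For $w\in\mathcal H$, take $u=\Pi_{K_z}w$ and use $\mathbb E\max\{\tau,\ell(w_*,z)\}\le2\tau$ to obtain

$$\tfrac\alpha2\|w-w_*\|^2\le\mathcal L(w)\le4\tau+\beta\,\mathbb E\operatorname{dist}(w,K_z)^2 .$$

For arbitrary $w$, let $\bar w=\Pi_{\mathcal H}w$. Then $\operatorname{dist}(w,K_z)^2\ge\|w-\bar w\|^2+\operatorname{dist}(\bar w,K_z)^2$. Combining these inequalities gives

$$\mathbb E\operatorname{dist}(w,K_z)^2\ge\frac{\|w-w_*\|^2-s_0^2}{4\kappa}\qquad(w\in\mathbb R^d).$$

Since $w_*\in K_t$,

$$\|x_t-w_*\|^2\le\|x_{t-1}-w_*\|^2-\|x_{t-1}-x_t\|^2.\tag{5}$$

Take expectations, iterate, and use $(1-\frac1{4\kappa})^b\le\Lambda^{-16}$.

(b) Translate so that $w_*=0$, and put $s=50ds_0$. Run the projections from each of the $2d$ points $\pm se_l$. By (a) and Markov's inequality, all runs end with $\|x_b\|\le s/(2\sqrt d)$, except with probability at most

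$$8d^2\big(\Lambda^{-16}+s_0^2/s^2\big)\le0.004 .$$

Assume that they do. Given $w$, let $\eta=\max_t\operatorname{dist}(w,K_t)$, and choose a run with $\langle x_0,w\rangle\ge s\|w\|/\sqrt d$. The vector $g_t=x_{t-1}-x_t$ is an outer normal to $K_t$ at $x_t$. By (5), $\|x_t\|\le s$ and $\sum_t\|g_t\|^2\le s^2$. Hence $\langle g_t,w\rangle\le(\eta+s)\|g_t\|$, and

$$\frac{s\|w\|}{2\sqrt d}\le\langle x_0-x_b,w\rangle\le(\eta+s)\,s\sqrt b .$$

It follows that $\|w\|\le100d\sqrt{db}\,(\eta+s_0)\le\Lambda(\eta+s_0)$. ∎
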